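# Exact Approximation Thresholds for Ranking Products with Type-Dependent Attention Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the window-shopper model of Ferreira, Parthasarathy and Sekar, a customer is hooked if she likes a product within her first impression window. Their algorithms hook about half as many customers as the best ranking. Later work reached the factor $1-1/e$, which is optimal for arbitrary window distributions. We determine the best factor when each customer type has its own window distribution, taken from a class that is closed under rescaling. For every such class it is the value of an explicit concave program. Every smaller constant is attainable in randomized polynomial time, and no larger one is unless NP $\subseteq$ P/poly. The threshold is exactly $16/25$ when longer windows are less likely than shorter ones, and exactly $1-\alpha e^{-\alpha}$ when the tails decay no faster than $r^{-\alpha}$, for $0<\alpha\le1$. Exceeding these two values is NP-hard. If positions may be left blank during learning, every constant below the threshold can be learned from polynomially many customers. Exceeding the threshold by a constant takes $\Omega(n^3)$ customers for $n$ products, even with unlimited computation.

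*Key words:* Product Ranking, Online Learning, Hardness of Approximation, Attention Windows

## 1. Introduction

An online retailer must order its products without knowing how far each visitor will scroll. Ferreira et al. (2022) model a visitor as a window shopper, who inspects the first $k$ products and stays only if she likes one of them. Her window $k$ may be correlated with her tastes. They show that greedy ranking achieves the factor $1/2$, and that this guarantee can be learned from clicks. Asadpour et al. (2020) improve the offline factor to $1-1/e$, and Wan et al. (2023) attain it online.

The proof that $1-1/e$ is optimal gives every customer the same window, so that the whole audience leaves at one position. The windows that Ferreira et al. fit to clickstream data instead follow a decreasing power law, with a small group who view everything. This suggests a question. If each type of customer leaves gradually, at a pace of its own, how much better can the retailer do?

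We make three contributions. First, we answer the question for every class of window distributions that is closed under rescaling. One concave program gives both an algorithm and a matching lower bound, the latter assuming NP $\not\subseteq$ P/poly.

Second, we solve the program for the classes in Table 1, for which the lower bounds are NP-hardness results. A decreasing shape is worth less than one percentage point over the worst case, whereas heavy tails can be worth much more. For the last class we also show that the greedy algorithm has factor exactly $1/(1+\alpha)$, which is strictly below the threshold.

| Window distribution of each type | Threshold |
|---|---|
| Arbitrary (previously known) | $1-1/e\approx0.632$ |
| $\Pr(k=r)$ nonincreasing for $r<n$ | $16/25=0.640$ |
| Geometric, with a type-dependent rate | $\approx0.644$ |
| $\Pr(k\ge r)=r^{-\beta}$, with a type-dependent $\beta>0$ | $e^{-1/e}\approx0.692$ |
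| $r^\alpha\Pr(k\ge r)$ nondecreasing, for a fixed $0<\alpha\le1$ | $1-\alpha e^{-\alpha}$ |

**Table 1.** Suprema of the factors attainable in polynomial time.

Third, we treat learning. A retailer that may leave positions blank while experimenting can reach any constant below the threshold with polynomially many customers. No retailer can exceed the threshold by a constant with $o(n^3)$ customers.

### 1.1. Related Literature

**Connections to Product Ranking.** Niazadeh et al. (2021) obtain sublinear $1/2$-regret in a generalization of the window-shopper model. Wan et al. (2023) obtain sublinear $(1-1/e)$-regret by assuming a dummy product, which plays the role of our blank. To our knowledge, $1-1/e$ was the best guarantee for the classes in Table 1, and no matching lower bound was known for the last four rows. Gallego et al. (2020) and Chen et al. (2020) use shape restrictions on attention for revenue objectives under other choice models.

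**Connections to Set Cover Orderings.** The closest techniques come from min-sum set cover. Feige et al. (2004) prove its hardness by combining weighted copies of the instances of Feige (1998), and we use the same device. Bansal et al. (2021) transform fractional orderings by kernels and obtain tight results for $\ell_p$ norms of cover times. Our schedules are cumulative, scale-invariant versions of their kernels. In those tight results all elements share one cost function, and greedy is optimal. Here each type has its own function, and greedy need not be optimal. Enumerating the top positions is also used by Abboud et al. (2022) for logarithmic discounts.

**Connections to Learning Algorithms.** Running one learner per position goes back to Radlinski et al. (2008). Dughmi et al. (2011) use the concavity of Poisson rounding for coverage functions, and Karimi et al. (2017) optimize a concave relaxation of coverage by stochastic gradients. Our sample lower bound follows the hidden-set method of Nemhauser and Wolsey (1978).

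## 2. Model

There are $n$ products and finitely many customer types. A customer has type $z$ with probability $q_z$. Given her type, she likes each product $i$ independently with probability $p_{iz}$, and she independently draws a window $k\in[n]$. Let $X$ be the set of products she likes.

A ranking $\pi$ places product $i$ in position $\pi(i)$. Its hook rate is
$$H(\pi)=\Pr\Big(\min_{i\in X}\pi(i)\le k\Big),$$
and $\pi^*$ denotes a ranking that maximizes it. In the offline problem (OffAR) the distribution of customers is given. In the online problem (OnAR) the retailer observes only the clicks of independent customers. Ferreira et al. also allow bias functions, which alter click probabilities after the first click. These do not affect $H$.

**Window classes.** A *profile* is a nonzero, nonincreasing, left-continuous function $w:(0,\infty)\to[0,\infty)$ that tends to $0$ at infinity. Let $\mu_w$ be the measure with $\mu_w[x,\infty)=w(x)$.

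A *class* $\mathcal W$ is a nonempty set of profiles that is closed under $w\mapsto c\,w(\sigma\,\cdot)$ for all $c,\sigma>0$. Write $\mathcal W_1=\{w\in\mathcal W:w(1)=1\}$. In OffAR($\mathcal W$) and OnAR($\mathcal W$), each type $z$ either has $k=n$ surely, or has a profile $w_z\in\mathcal W_1$ with
$$\Pr(k\ge r\mid z)=w_z(r),\qquad r=1,\dots,n.$$
Offline inputs give $q_z$ and $p_{iz}$ as rationals and $w_z(r)$ by its binary expansion.

**The threshold.** A *schedule* is a nondecreasing, right-continuous function $y:(0,\infty)\to[0,\infty)$ that vanishes near $0$. Its cost and its value against $w$ are
$$B(y)=\int\frac{dy(x)}{x}=\int_0^\infty\frac{y(x)}{x^2}\,dx,\qquad V(w,y)=\int(1-e^{-y})\,d\mu_w=\int w\,d(1-e^{-y}).$$
In each case the two expressions agree by Fubini's theorem. The value $V$ is linear in $w$ and concave in $y$. Define
$$\rho(\mathcal W)=\min\Big\{1,\ \sup_{B(y)\le1}\ \inf_{w\in\mathcal W_1}V(w,y)\Big\}.\tag{1}$$
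The schedule $y=\mathbf 1\{x\ge1\}$ shows that $\rho(\mathcal W)\ge1-1/e$ for every class.

### 2.1. Model Discussion

**Meaning of a schedule.** Suppose that positions are filled by random draws. Let the product that belongs in position $s$ be drawn $y(t/s)$ times in expectation among the first $t$ positions. The total demand for these positions is at most $\int_0^\infty y(t/s)\,ds=tB(y)$, so $B(y)\le1$ is a capacity constraint. The product appears by position $t$ with probability at least $1-e^{-y(t/s)}$, which explains $V$.

**Scope of the assumption.** A class restricts the shape of each type's distribution and leaves its scale free. Tastes and patience can therefore be strongly correlated. Type-specific window distributions also appear in Appendix E of Ferreira et al. Restricting only the overall distribution of $k$ would achieve little, because adding customers who like nothing can turn it into any distribution with full support.

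## 3. Offline Assortment Ranking

Our main result identifies (1) as the approximation threshold. All proofs are in Appendix A.

**THEOREM 1.** *Fix a class $\mathcal W$ and a constant $\gamma>0$, and let $\rho=\rho(\mathcal W)$.*

*(a) A randomized polynomial-time algorithm achieves the factor $\rho-\gamma$ for OffAR($\mathcal W$).*

*(b) If $\rho+\gamma\le1$, no randomized polynomial-time algorithm achieves the factor $\rho+\gamma$, unless NP $\subseteq$ P/poly.*

For the lower bound we take many copies of a hard maximum coverage instance. Copy $j$ has weight about $1/j$, and its customers are $j$ times as patient as those of the first copy. Each ranking then defines an average schedule. With these weights, the cost of using position $r$ is the same whichever copy receives it, so that schedule has cost at most about one. The minimax theorem supplies profiles against which every such schedule does badly. Part (a) follows from the learning algorithm of Section 4.

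We next evaluate the threshold. Let $\mathcal E_\alpha$ be the class of profiles for which $x^\alpha w(x)$ is nondecreasing.

**THEOREM 2.** *The threshold takes the following values.*

1. *For convex profiles, $\rho=16/25$.*
2. *For exponential profiles $ce^{-bx}$ with $b>0$, $\rho=(1-\zeta)e^{a-\zeta}\approx0.644$. Here $\zeta\in(0.449,0.450)$ solves $2-2\zeta+\zeta\ln\zeta=\sqrt{1-\zeta}$, and $a=\zeta/\sqrt{1-\zeta}$.*
3. *For power profiles $cx^{-\beta}$ with $\beta>0$, $\rho=e^{-1/e}$.*
4. *For $\mathcal E_\alpha$, $\rho=1-\alpha e^{-\alpha}$ if $0<\alpha\le1$, and $\rho=1-1/e$ if $\alpha\ge1$.*

*In each case (with $\alpha$ rational), exceeding $\rho$ by a constant is NP-hard.*

Convex profiles capture the second row of Table 1. Given such a window distribution, split off its atom at $n$ as a separate type, and interpolate the remaining survival function linearly.

**Example 1.** For convex profiles, an optimal schedule is $y(x)=2\ln(5x/4)$ on $[4/5,4/3]$, extended by constants on both sides. It spreads the product that belongs in position $s$ over positions $4s/5$ to $4s/3$. The hardest customers for that product have windows uniform on $[0,8s/3]$.

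The greedy algorithm of Ferreira et al. fills each position in turn with the product that hooks the most new customers. Heavy tails help it too, but by less.

**THEOREM 3.** *For $0<\alpha\le1$, the worst-case factor of the greedy algorithm on OffAR($\mathcal E_\alpha$) is exactly $1/(1+\alpha)$. If each position is only filled to within $2\epsilon/n$ of the best marginal gain, the resulting ranking has $H(\pi)\ge H(\pi^*)/(1+\alpha)-\epsilon$.*

Their Simple Learning Algorithm meets the second hypothesis with probability $1-\delta$, so it inherits this guarantee. Since $e^\alpha>1+\alpha$, the greedy factor is strictly below $1-\alpha e^{-\alpha}$.

## 4. Online Assortment Ranking

### 4.1. Learning Up to the Threshold

We allow the retailer to leave positions blank during the learning phase. A blank, written $\square$, occupies a position and is never clicked. The final ranking is an ordinary permutation.

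Let $\sigma$ be a list of $n-1$ products, possibly with repetitions. Let $\sigma[r,i]$ be the list obtained by inserting $i\in[n]\cup\{\square\}$ after entry $r$. When a list is displayed, repeated occurrences become blanks, and $\hat H(\cdot)\in\{0,1\}$ records whether a fresh customer is hooked. Let $\pi_\sigma$ be the ranking obtained from $\sigma$ by deleting repeated occurrences and appending the missing products.

> **Algorithm 1: Insertion Learning**
>
> *Input:* $L,\epsilon,\delta$. Set $\epsilon'=\epsilon/4$ and $T=\lceil8n^2\ln n/\epsilon'^2\rceil$.
>
> If $n\le L+1$, make every ranking a candidate. Otherwise, for each sequence $P$ of $\ell\le L$ distinct products, perform the following run $\lceil\ln(2/\delta)/\epsilon'\rceil$ times.
>
> Start with the uniform distribution $\xi_r$ on $[n]$ for each $\ell<r<n$. In each of $T$ rounds:
>
> 1. Form $\sigma$ by extending $P$ with independent draws $\sigma_r\sim\xi_r$. Make $\pi_\sigma$ a candidate.
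> 2. For all $\ell<r<n$ and $i\in[n]$, set
> $$\hat g_r(i)=\hat H(\sigma[r,i])-\hat H(\sigma[r,\square])-\hat H(\sigma[n-1,i])+\hat H(\sigma[n-1,\square]).$$
> 3. Multiply each $\xi_r(i)$ by $\exp\big(\hat g_r(i)\sqrt{\ln n/(2T)}\big)$ and renormalize.
>
> Estimate the hook rates of all candidates to within $\epsilon'$, with total failure probability at most $\delta/2$. Return the candidate with the highest estimate.

**THEOREM 4.** *For every class $\mathcal W$ and every $\gamma>0$ there is an $L$ with the following property. On OnAR($\mathcal W$) with blanks, Algorithm 1 returns with probability at least $1-\delta$ a ranking $\tilde\pi$ such that*
$$H(\tilde\pi)\ge(\rho(\mathcal W)-\gamma)H(\pi^*)-\epsilon.$$
*For fixed $L$, its running time and number of customers are polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$.*

Step 2 credits a product only for customers whom the rest of the list would lose. The greedy rule also credits it for customers whom a later product would have hooked. The algorithm never computes a schedule, and it depends on the class only through $L$. Schedules enter the analysis as benchmarks for the multiplicative updates.

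### 4.2. Limits of Learning

The proof of Theorem 1(b) also covers learners that run in time polynomial in $n$ and $1/\epsilon$. The next bound needs no complexity assumption.

**THEOREM 5.** *Fix a class $\mathcal W$ and $\gamma>0$ with $\rho(\mathcal W)+\gamma\le1$. There is a $c>0$ such that the following holds for infinitely many $n$. For every algorithm that uses at most $cn^3$ customers, even with blanks and unlimited computation, some instance of OnAR($\mathcal W$) has $H(\pi^*)\ge c$ and*
$$\mathbb E[H(\tilde\pi)]\le(\rho(\mathcal W)+\gamma)H(\pi^*).$$
*The instance uses bias functions that suppress every click after the first.*

The proof reuses the construction for Theorem 1(b). It replaces the hard coverage instance by a hidden set of products, any two of which look independent.

## 5. Conclusion

For classes closed under rescaling, program (1) determines how far the guarantees of Ferreira et al. can be improved in polynomial time. Three limitations remain. The exponent of our algorithm grows rapidly as $\gamma\to0$, so it establishes tightness but is not a practical method. The hard instances contain types whose patience differs by many orders of magnitude, and a bounded range may allow better factors. Finally, our unconditional bound is only cubic. We do not know whether polynomially many customers and unlimited computation suffice to pass the threshold.

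## Appendix A: Proofs

We use the following elementary inequalities, valid for $u\ge0$, $\theta\in[0,1]$ and $m\ge2$:
$$1-e^{-\theta u}\ge\theta(1-e^{-u}),\qquad 1-e^{-u}\ge\frac u{1+u},\qquad 1-\Big(1-\frac1m\Big)^{um}\le\frac m{m-1}(1-e^{-u}).\tag{2}$$
The third follows from the first, because $-\ln(1-1/m)\le1/(m-1)$.

### The Lower-Bound Construction

Suppose that $\rho+\gamma\le1$, and fix $\eta\le\gamma/8$ with $1/\eta$ an integer.

**LEMMA 1.** *Let $G\subset(0,\infty)$ be finite, and let $\mathcal Y_G$ be the set of step schedules with jumps only in $G$ and cost at most $1$. Some convex combination $\bar w=\sum_b\theta_bw_b$ of at most $|G|+1$ members of $\mathcal W_1$ satisfies $V(\bar w,y)\le\rho+\eta$ for all $y\in\mathcal Y_G$.*

*Proof.* When parametrized by jump sizes, $\mathcal Y_G$ is a simplex. On it, $V(w,y)$ is continuous and concave in $y$, and linear in the vector $(w(g))_{g\in G}$. Let $K$ be the convex hull of these vectors over $w\in\mathcal W_1$. The minimax theorem (Sion 1958) applies to a continuous concave-convex function on two convex sets, one of which is compact. It gives
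$$\inf_K\max_{\mathcal Y_G}V=\max_{\mathcal Y_G}\inf_KV\le\rho.$$
Carathéodory's theorem bounds the number of terms. ∎

A *block* consists of an integer $m$ and a random liked set $X\subseteq[N]$ generated by finitely many types. It is *good* if some $m$ products meet $X$ with probability at least $1-\eta$. It is *bad* if, for every $i$, any $i$ products meet $X$ with probability at most $(1+\eta)(1-e^{-i/m})$.

Given a block, put
$$C=\eta^{-2},\qquad J=(Cm)^{1/\eta},\qquad h=\sum_{j\le J}\frac1j,\qquad G=\Big\{\frac r{jm}:j\in[J],\ r\in[Cjm]\Big\}.$$
Take $\bar w$ from Lemma 1, and let $\Lambda=\sum_{j\le J}\bar w(1/(jm))/j$.

The instance has $J$ copies of the block on disjoint sets of products, so $n=JN$. A customer draws a pair $(j,b)$ with probability $\theta_bw_b(1/(jm))/(j\Lambda)$. She draws $X$ from copy $j$. Independently, she draws her window from the profile
$$x\longmapsto\frac{w_b(x/(jm))}{w_b(1/(jm))},$$
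which lies in $\mathcal W_1$.

**LEMMA 2.** *Let $v=h/\Lambda$. Then $v\ge1/(2Jm)$. If the block is good, then $H(\pi^*)\ge(1-\eta)v$. If it is bad, then $H(\pi^*)\le(\rho+5\eta)v$.*

*Proof.* Let $x_0=1/(Jm)$. The schedule $x_0\mathbf 1\{x\ge x_0\}$ lies in $\mathcal Y_G$, so $(1-e^{-x_0})\bar w(x_0)\le1$. Hence $\Lambda\le h\bar w(x_0)\le2Jmh$, which is the first claim.

Fix a ranking $\pi$. Let $\tau_j$ be the first position that a customer of copy $j$ likes, with $\tau_j=\infty$ if there is none. Then
$$\Lambda H(\pi)=\sum_j\frac1j\,\mathbb E\Big[\bar w\Big(\frac{\tau_j}{jm}\Big)\Big]=\sum_j\frac1j\int\Pr(\tau_j\le xjm)\,d\mu_{\bar w}(x).\tag{3}$$

If the block is good, put the $m$ chosen products of copy $j$ in positions $(j-1)m+1,\dots,jm$. Since $\bar w(1)=1$, (3) is at least $(1-\eta)h$.

Now suppose that the block is bad. Let $N_j(t)$ count the products of copy $j$ in positions at most $t$, and define
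$$y_j(x)=\frac{N_j(\min\{x,C\}\,jm)}m+\frac{\mathbf 1\{x\ge C\}}\eta.$$
We have $\Pr(\tau_j\le xjm)\le(1+\eta)(1-e^{-y_j(x)})$. For $x<C$ this is the definition of a bad block. For $x\ge C$ the right side is at least $1$ by (2).

A product of copy $j$ in position $r\le Cjm$ creates a jump of size $1/m$ at $r/(jm)$. It therefore contributes $j/r$ to $B(y_j)$. The last term of $y_j$ contributes $\eta$. Each position holds one product, so the average $\bar y=h^{-1}\sum_jy_j/j$ satisfies
$$B(\bar y)\le\frac1h\sum_{r\le CJm}\frac1r+\eta\le1+\frac{\ln(Cm)}{\ln J}+\eta=1+2\eta.$$
Thus $\bar y/(1+2\eta)\in\mathcal Y_G$. By (3), concavity, (2) and Lemma 1,
$$\Lambda H(\pi)\le(1+\eta)h\,V(\bar w,\bar y)\le(1+\eta)(1+2\eta)(\rho+\eta)h\le(\rho+5\eta)h.\qquad∎$$

### Proof of Theorem 1(b)

We use the following result of Feige et al. (2004), which builds on Feige (1998); see also Cardinal et al. (2008).

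> *Fix $c,\lambda>0$. Given an integer $m$ and a family of subsets of a set $U$, each of size $|U|/m$, it is NP-hard to distinguish two cases. (Yes) Some $m$ of the sets cover $U$. (No) For every $i\le cm$, any $i$ of the sets cover at most a fraction $1-(1-1/m)^i+\lambda$ of $U$.*

Take $c=1/\eta$ and $\lambda=\frac\eta2(1-e^{-\eta})$. We may assume $m\ge1+2/\eta$, since smaller $m$ can be handled by enumeration. Form a block whose products are the sets. A uniformly random element of $U$ likes the sets that contain it.

A Yes instance gives a good block. A No instance gives a bad block, as we check with (2) for $u=i/m$.

- If $u\le\eta$, the covered fraction is at most $u\le(1+\eta)(1-e^{-u})$.
- If $\eta\le u\le1/\eta$, it is at most $(1+\eta/2)(1-e^{-u})+\lambda\le(1+\eta)(1-e^{-u})$.
- If $u\ge1/\eta$, then $(1+\eta)(1-e^{-u})\ge1$.

The ranking instance has polynomial size. In the Yes case, a $(\rho+\gamma)$-approximation has hook rate at least $(\rho+7\eta)v$. In the No case, every ranking has hook rate at most $(\rho+5\eta)v$. The gap is inverse polynomial by Lemma 2. It therefore survives rounding the type probabilities to rationals and evaluating $H$ to finite precision. It also survives a learner's additive error $\epsilon=\eta v$ when we simulate its customers.

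The profiles, the weights $\theta_b$ and the number $v$ depend on the input only through $m$. Polynomially many of their digits are needed, and these can be supplied as advice. Since randomness can also be replaced by advice, NP $\subseteq$ P/poly. ∎

### Proof of Theorem 2

Suppose that $w^*\in\mathcal W_1$ and a schedule $y^*$ of cost $1$ satisfy two conditions.

- **(A)** $V(w,y^*)\ge V(w^*,y^*)$ for all $w\in\mathcal W_1$.
- **(B)** The function $\psi(t)=t\int_{[t,\infty)}e^{-y^*}d\mu_{w^*}$ attains its maximum at every point of the support of $dy^*$.

For any schedule $y$ of cost at most $1$, concavity and Fubini's theorem then give
$$V(w^*,y)-V(w^*,y^*)\le\int e^{-y^*}(y-y^*)\,d\mu_{w^*}=\int\frac{\psi(t)}t\,dy(t)-\int\frac{\psi(t)}t\,dy^*(t)\le0.$$
So $\rho=\min\{1,V(w^*,y^*)\}$, and $w^*$ can serve as $\bar w$ in Lemma 1 for every $G$. Each $w^*$ below can be evaluated in polynomial time. The reduction then needs no advice, which proves NP-hardness. It remains to exhibit the pairs. Write $F=1-e^{-y^*}$.

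*1. Convex profiles.* Take $y^*$ from Example 1 and $w^*(x)=\frac35(\frac83-x)^+$. The cost is $2(\frac54-\frac34)=1$. We have $F(x)=1-16/(25x^2)$ on $[\frac45,\frac43]$, and $F=\frac{16}{25}$ afterwards. Hence
$$\int_0^cF(x)\,dx=\tfrac{16}{25}(c-1)\qquad\text{for }c\ge\tfrac43.$$
Since $0\le F\le\frac{16}{25}$, the integral is at least $\frac{16}{25}(c-1)^+$ for every $c>0$. This says that $V(w,y^*)\ge\frac{16}{25}w(1)$ for $w(x)=(c-x)^+$, with equality at $c=\frac83$. Every convex profile is a nonnegative mixture of these functions, so (A) holds.

For (B), $\frac53\psi(t)$ equals $t(\frac85-t)$ for $t\le\frac45$. It equals $\frac{16}{25}$ on $[\frac45,\frac43]$, and $\frac9{25}t(\frac83-t)^+$ for $t\ge\frac43$. Both outer expressions are at most $\frac{16}{25}$.

*2. Exponential profiles.* The root $\zeta$ exists by the intermediate value theorem. Its equation says that $\int_\zeta^1(2u^{-2}-u^{-1})\,du=1/a$. Put $u=ax$ and $w^*(x)=e^{a-u}$. Let $y^*=2\ln(u/\zeta)-(u-\zeta)$ for $u\in[\zeta,1]$, extended by constants on both sides. Its cost is $a\int_\zeta^1(2u^{-2}-u^{-1})\,du=1$.

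On this interval $e^{-u}dF=\zeta^2e^{-\zeta}(2u^{-3}-u^{-2})\,du$. Therefore
$$\int e^{-ax}dF=(1-\zeta)e^{-\zeta},\qquad\int xe^{-ax}dF=\frac{\zeta^2e^{-\zeta}}{a^2}=(1-\zeta)e^{-\zeta}.$$
So the convex function $b\mapsto\int e^{-b(x-1)}dF$ has zero derivative at $b=a$, where it equals $(1-\zeta)e^{a-\zeta}$. This is (A).

For (B), put $u=at$. For $u\le\zeta$, the quantity $ae^{-a}\psi(t)$ equals $u(e^{-u}-(1-\zeta)e^{-\zeta})$, which is increasing there. It equals $\zeta^2e^{-\zeta}$ on $[\zeta,1]$, and $\zeta^2e^{-\zeta}ue^{1-u}\le\zeta^2e^{-\zeta}$ for $u\ge1$.

*3. Power profiles.* Let $\nu=1/e$, $w^*(x)=x^{\nu-1}$ and $y^*(x)=\nu\max\{0,\ln(x/\nu)\}$. The cost is $1$, and
$$V(x^{-\beta},y^*)=\frac{\nu^{1-\beta}}{\beta+\nu}=e^{-\nu}\,\frac{e^{\beta+\nu-1}}{\beta+\nu}\ge e^{-\nu},$$
with equality at $\beta=1-\nu$. This is (A). For (B), $\psi(t)=t^\nu-\nu^\nu t$ is increasing for $t\le\nu$, and $\psi(t)=(1-\nu)\nu^\nu$ for $t\ge\nu$.

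*4. The class $\mathcal E_\alpha$.* For $\alpha\le1$, let $w^*(x)=\min\{1,x^{-\alpha}\}$ and $y^*(x)=(\alpha+(1-\alpha)\ln x)\mathbf 1\{x\ge1\}$. The cost is $1$. Every normalized member of the class dominates $w^*$ on $[1,\infty)$, where $dF$ is supported. This gives (A). Also
$$\int_{[t,\infty)}e^{-y^*}d\mu_{w^*}=\frac{\alpha e^{-\alpha}}{\max\{t,1\}},$$
which gives both (B) and $V(w^*,y^*)=1-\alpha e^{-\alpha}$.

For $\alpha\ge1$, use the pair for $\alpha=1$. Its profile lies in $\mathcal E_\alpha$, and its schedule has value $1-1/e$ against every normalized profile. ∎

### Proof of Theorem 3

*Guarantee.* For $w\in\mathcal E_\alpha$ we have $w(r)\le(1+1/r)^\alpha w(r+1)\le(1+\alpha/r)w(r+1)$. Since $X$ and $k$ are independent given the type, every event $E$ determined by $X$ satisfies
$$\Pr(k=r,\ E)\le\frac\alpha r\Pr(k>r,\ E),\qquad r<n.\tag{4}$$

Let $\Delta_r$ be the marginal gain of $\pi$ at position $r$. Consider a customer who is hooked by $\pi^*$ but not by $\pi$. She has some window $r<n$. She likes none of the first $r$ products of $\pi$, and she likes one of the first $r$ products of $\pi^*$. Each of the latter has marginal gain at most $\Delta_{r+1}+2\epsilon/n$ at position $r+1$. By (4) and a union bound over these $r$ products,
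$$H(\pi^*)-H(\pi)\le\sum_{r<n}\frac\alpha r\cdot r\Big(\Delta_{r+1}+\frac{2\epsilon}n\Big)\le\alpha H(\pi)+2\alpha\epsilon.$$
This proves both guarantees, since $2\alpha\le1+\alpha$.

*Tightness.* We use unnormalized masses and products $o_2,\dots,o_S,d_1,\dots,d_S$. For $2\le s\le S$, group $s$ has mass $(1+\alpha)/s$, likes $o_s$, and has profile $w_s(x)=\min\{1,(s/x)^\alpha\}$. Let
$$R_s(r)=\min\Big\{\frac{1+\alpha}s,\ \frac1{r\,w_s(r)}\Big\}.$$
This is nonincreasing in $r$, and $R_s(1)$ is the mass of the group. For each $r\le S$, a separate part of group $s$ with mass $R_s(r)-R_s(r+1)$ also likes $d_r$.

Consider the gain of $d_r$ in position $r$. Each group $s\le r$ contributes
$$\frac1r\big(1-(1+1/r)^{\alpha-1}\big)\le\frac{1-\alpha}{r^2}.$$
Each group $s>r$ contributes at most $1/(r(r+1))$, and contributes nothing unless $s<(1+\alpha)(r+1)$. There are at most $\alpha(r+1)+1$ such groups, so the total is at most $1/r+1/r^2$. Add customers with $k=n$ who like only $d_r$, so that the total is exactly $1/r+1/r^2$.

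Suppose that greedy has chosen $d_1,\dots,d_{r-1}$. In position $r$, product $o_s$ gains $R_s(r)w_s(r)\le1/r$. A product $d_t$ with $t>r$ gains at most $(t/r)(1/t+1/t^2)<1/r+1/r^2$. So greedy chooses $d_r$.

After position $S$ it gains at most $\sum_sR_s(S+1)w_s(S+1)\le1$. Its total is therefore $\ln S+O(1)$. Listing $o_2,\dots,o_S$ first gains at least $(1+\alpha)\ln S-O(1)$. Letting $S\to\infty$ completes the proof. ∎

### Proof of Theorem 4

Assume $\gamma<\rho$, since otherwise there is nothing to prove, and let $\eta=\gamma/3$. Fix a schedule $y$ with $B(y)\le1$ and $V(w,y)\ge\rho-\eta$ for all $w\in\mathcal W_1$. It vanishes on $(0,x_0)$ for some $x_0\le1$. Set $R=\lceil3/(\eta x_0)\rceil$ and $L=R^{\lceil1/\eta\rceil}$. We may assume $n>L+1$.

Label the products so that $\pi^*$ is the identity, and let $\omega_s=\Pr(\min X=s,\ k\ge s)$. Then $H(\pi^*)=\sum_s\omega_s$. By averaging, some $\ell\in\{1,R,\dots,L/R\}$ has
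$$\sum_{\ell<s\le R\ell}\omega_s\le\eta H(\pi^*).$$
We analyze a run with $P=(1,\dots,\ell)$.

Let $\mathcal A$ be the event that $P$ hooks the customer, or that $k=n$ and $X\ne\emptyset$. Let $\mathcal B$ be the event that $k<n$ and $X$ misses $P$. These events are disjoint. For distributions $\xi=(\xi_r)$, define
$$Y_\xi=\sum_{\ell<r<k}\xi_r(X),\qquad\Phi(\xi)=\Pr(\mathcal A)+\mathbb E\big[\mathbf 1_{\mathcal B}(1-e^{-Y_\xi})\big].$$

*Step 1: a benchmark.* For $R\ell<s\le n$ and integers $0\le t<n$, let $D_s(t)=(1-\eta)y((t+2)/s)$. Since $y$ is nondecreasing,
$$\sum_sD_s(t)\le(1-\eta)\int_0^\infty y\Big(\frac{t+2}s\Big)ds\le(1-\eta)(t+2).$$
The sum vanishes unless $t+2>x_0R\ell\ge(\ell+2)/\eta$. Hence $\sum_sD_s(t)\le(t-\ell)^+$ for every $t$.

Assign the increments of the functions $D_s$, in increasing order of $t$, to positions $\ell+1,\ell+2,\dots$, each of capacity one. Fill any unused capacity arbitrarily. This gives distributions $\xi^*_r$ with $\sum_{\ell<r\le t}\xi_r^*(s)\ge D_s(t)$ for all $s$ and $t$.

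Consider a type with profile $w_z$. Write $k=\min\{n,\lfloor\kappa\rfloor\}$, where $\Pr(\kappa\ge x)=w_z(x)$ for $x\ge1$. Condition on $\min X=s>R\ell$. If $k=n$, the customer is in $\mathcal A$. Otherwise she is in $\mathcal B$, and $Y_{\xi^*}\ge D_s(k-1)\ge(1-\eta)y(\kappa/s)$. By (2), her conditional contribution to $\Phi(\xi^*)$ is at least
$$(1-\eta)\,\mathbb E\big[1-e^{-y(\kappa/s)}\big]=(1-\eta)V\big(w_z(s\,\cdot),y\big)\ge(1-\eta)(\rho-\eta)\,w_z(s).$$
The equality uses $1/s<x_0$. The inequality uses closure under rescaling, and is trivial if $w_z(s)=0$. A type with $k=n$ surely contributes $1$.

Customers with $\min X\le\ell$ contribute at least $\sum_{s\le\ell}\omega_s$ in total. Therefore
$$\Phi(\xi^*)\ge(1-\eta)^2(\rho-\eta)H(\pi^*)\ge(\rho-\gamma)H(\pi^*).\tag{5}$$

*Step 2: one round.* Condition on the current distributions $\xi$. For a customer in $\mathcal B$, let $u$ be the probability that $\sigma_1,\dots,\sigma_{k-1}$ all miss $X$. Then
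$$u=\prod_{\ell<r<k}(1-\xi_r(X))\le e^{-Y_\xi}.$$
Deleting repetitions only moves products up, so $\mathbb E[H(\pi_\sigma)]\ge\Pr(\mathcal A)+\mathbb E[\mathbf 1_{\mathcal B}(1-u)]$.

The lists $\sigma[r,i]$ and $\sigma[r,\square]$ give different outcomes exactly when $k>r$, $i\in X$, and $\sigma_1,\dots,\sigma_{k-1}$ miss $X$. The last two terms of $\hat g_r(i)$ remove the customers with $k=n$. Hence $\hat g_r(i)$ has mean
$$g_r(i)=\mathbb E\big[\mathbf 1_{\mathcal B}\,\mathbf 1\{k>r,\ i\in X\}\,u\big].$$
It follows that $\sum_r\langle g_r,\xi_r^*-\xi_r\rangle=\mathbb E[\mathbf 1_{\mathcal B}\,u\,(Y_{\xi^*}-Y_\xi)]$.

Since $1+a\le e^a$ for all real $a$, we have $u(1+Y_\xi-Y_{\xi^*})\le ue^{Y_\xi-Y_{\xi^*}}\le e^{-Y_{\xi^*}}$. Taking expectations over $\mathcal B$ gives
$$\Phi(\xi^*)\le\mathbb E[H(\pi_\sigma)]+\sum_r\langle g_r,\xi_r^*-\xi_r\rangle.\tag{6}$$

*Step 3: regret.* Exponential weights with rate $\lambda$ has regret at most $\lambda^{-1}\ln n+2\lambda T$ on any sequence of $T$ gain vectors in $[-2,2]^n$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). For our rate this is $\sqrt{8T\ln n}$ at each position. Averaging (6) over the rounds shows that the best candidate of the run has expected hook rate at least
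$$\Phi(\xi^*)-n\sqrt{8\ln n/T}\ge\Phi(\xi^*)-\epsilon'.$$

Hook rates lie in $[0,1]$, so this candidate reaches $\Phi(\xi^*)-2\epsilon'$ with probability at least $\epsilon'$. Some repetition does so with probability at least $1-\delta/2$. The final selection loses at most $2\epsilon'$, except with probability $\delta/2$. Together with (5), this proves the guarantee.

There are at most $Ln^L$ prefixes, and each round uses at most $4n^2$ customers. By Hoeffding's inequality, the final selection also uses polynomially many. ∎

### Proof of Theorem 1(a)

Condition on $X\ne\emptyset$, splitting each type according to $\min X$. This rescales $H$ by a constant and preserves the window distributions. Some product is now liked with probability at least $1/n$, so $H(\pi^*)\ge1/n$. Simulate the customers, and apply Theorem 4 with $\gamma/2$ in place of $\gamma$ and with $\epsilon=\gamma/(2n)$. Blanks occur only inside the simulation. ∎

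### Proof of Theorem 5

Fix $\eta\le\gamma/8$ with $1/\eta$ an integer, and let $m=1+1/\eta$. In the *null block*, each of $N$ products is liked independently with probability $1/m$. This block is bad by (2).

For an $m$-set $S\subseteq[N]$, the *planted block* changes only the distribution of $X\cap S$, which remains independent of $X\setminus S$. It equals $S$ with probability $1/m^2$. It equals each singleton, and also the empty set, with probability $1/m-1/m^2$. This block is good. Any two products of $S$ are still liked independently with probability $1/m$.

Apply the construction of Lemma 2, using the same $S$ in every copy. The numbers $J$ and $v$ do not depend on $N$. Choose bias functions that reduce all click probabilities to zero after the first click.

Fix a displayed list and a customer's copy. Let $i_1,i_2,\dots$ be that copy's products in the displayed order. If at most two of them lie in $S$, her feedback has the same distribution in both instances. Otherwise let $i_t$ be the third. Her likes among $i_1,\dots,i_{t-1}$ have the same joint distribution in both instances. So the feedback can be coupled to differ with probability at most $(1-1/m)^{t-1}$. For a uniformly random $S$, the probability of a difference is at most
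$$\sum_{t\ge3}\binom{t-1}2\Big(\frac mN\Big)^3\Big(1-\frac1m\Big)^{t-1}\le\frac{m^6}{N^3}.$$

Couple the runs of an algorithm with $T$ customers on the two instances, and show its output to one further customer. The null run is independent of $S$, so the runs diverge with probability at most $(T+1)m^6/N^3$. By Lemma 2, some planted instance therefore has
$$\mathbb E[H(\tilde\pi)]\le(\rho+5\eta)v+(T+1)\frac{m^6}{N^3},\qquad H(\pi^*)\ge(1-\eta)v.$$

Take $c=\eta v/(2m^6J^3)$ and let $n=JN$ be large. If $T\le cn^3$, then
$$\mathbb E[H(\tilde\pi)]\le(\rho+6\eta)v\le(\rho+8\eta)(1-\eta)v\le(\rho+\gamma)H(\pi^*).\qquad∎$$
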